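\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\K}{\mathbf{K}}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\rk}{rk}

\title{Phaseless Polynomial Interpolation from $n+o(n)$ Points\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Przyby{\l}ek and Siedlecki \cite{PS26} proved that a rational polynomial of degree at most $n$ can be reconstructed in polynomial time from its absolute values at $2n-k$ points, for constant $k$. Recent decoders for Reed--Solomon codes lower this number to $(1+c)n$ for fixed $c>0$, with an exponent that depends on $c$. We show that (1) any $n+Cn/\log\log n$ rational points suffice for deterministic polynomial-time reconstruction, where $C$ is an absolute constant, (2) such an instance has only $n^{o(1)}$ solutions, (3) under the Exponential Time Hypothesis, no efficient non-adaptive choice of $n+o(n/\log n)$ points suffices. The algorithm rests on lattice reduction, which we analyse by counting $2$-adic roots of Wronskians.
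\end{abstract}

\section{Introduction}

In phase retrieval one observes only the magnitudes of linear measurements of an object and wants to recover the object. Its simplest algebraic instance is phaseless polynomial interpolation: find all $q\in\Q[x]$ of degree at most $n$ with prescribed values $|q(x_1)|,\dots,|q(x_m)|$. As soon as $m>n$ there are finitely many solutions, and trying all signs finds them. The difficulty is to avoid this exhaustive search.

Przyby{\l}ek and Siedlecki did so for $m=2n+1$ in \cite{PS20}. The main theorem of \cite{PS26} extends this to $m=2n+1-k$ for constant $k$. More follows from later work in coding theory, because the problem is list recovery of a Reed--Solomon code with two candidates per position. Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ} introduced interpolation with hidden derivatives and used it to decode these codes up to capacity over prime fields (see also \cite{HKS}). Jeronimo \cite{Jer} gives the list-recovery version: for a fixed gap $\gamma$ to capacity, the time over $\mathbf F_p$ is $p^{O_\gamma(1)}$ and the list size is $m^{O_\gamma(1)}$. After reduction modulo a suitable small prime, these algorithms solve our problem for $m\ge(1+c)n$ with $c>0$ fixed. This is the best bound known to us. Its exponent grows without bound as $c\to0$, which leaves two questions:
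\begin{enumerate}
\item Is polynomial-time reconstruction possible from $n+o(n)$ points?
\item How large does the excess $m-n$ have to be?
\end{enumerate}

Our main result, Theorem~\ref{t:main}, answers the first question. For arbitrary rational nodes and $m\ge n+Cn/\log\log n$, all solutions can be listed in deterministic polynomial time, and there are at most $2^{O((\log m)^{7/8})}$ of them. The new ingredient is Theorem~\ref{t:dim}: lattice reduction, applied to $2$-adic clusters of nodes, confines all solutions to a space of dimension $m^{o(1)}$. In so small a space, the differential equation of \cite{BCPZZ} can be solved quickly even though its order is unbounded.

Our second result, Theorem~\ref{t:hard}, concerns the second question. For every efficient non-adaptive choice of nodes, the problem is NP-complete when $2\le m-n\le n^{1-\varepsilon}$. Under the Exponential Time Hypothesis (ETH) it has no polynomial-time algorithm when $m-n=o(n/\log n)$. The critical excess thus lies between $n/\log n$ and $n/\log\log n$; we do not close this gap. We note that \cite{PS26} also asserts NP-completeness for $(1+c)n+2$ points. For $c>0$ this cannot hold unless $\mathrm P=\mathrm{NP}$; see Remark~\ref{r:gap}.

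Section 2 fixes notation and sets up the $2$-adic tools. Section 3 gives the algorithm, which the Appendix summarises. Section 4 proves the lower bounds.

\section{Setting}

Write $\Q_n[x]$ for the rational polynomials of degree at most $n$. An \emph{instance} consists of $n$, distinct nodes $x_1,\dots,x_m\in\Q$ with $m>n$, and rational values $y_i\ge0$. A \emph{solution} is a $q\in\Q_n[x]$ with $|q(x_i)|=y_i$ for all $i$. Time means bit complexity, and $\log$ is to base $2$. Put
$$\lambda=\frac m{m-n},\qquad \ell=\lceil\log m\rceil,\qquad Z(x)=\prod_{i=1}^m(x-x_i).$$

An instance is \emph{normalised} if the nodes are integers and all $y_i>0$. If more than $n$ values vanish, the only candidate is $q=0$. Otherwise we can normalise by dividing $q$ by its known linear factors and rescaling $x$. This preserves $m-n$ and does not increase $\lambda$.

For a normalised instance, let $\Lambda_0$ be the lattice of all $z\in\Z^m$ for which some $q_z\in\Q_n[x]$ satisfies $q_z(x_i)=z_iy_i$ for all $i$. The map $z\mapsto q_z$ is linear and injective. Solutions correspond to the \emph{sign vectors} $\Lambda_0\cap\{\pm1\}^m$.

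\begin{example}[The lattice of an instance]
The first example of \cite{PS26} has $n=3$, nodes $1,\dots,6$ and values $60,24,6,6,24,60$. Fourth differences of a cubic vanish, so $\Lambda_0$ is given by
$$5z_1-8z_2+3z_3-2z_4+2z_5=0,\qquad 2z_2-2z_3+3z_4-8z_5+5z_6=0.$$
It has rank $4$, but its sign vectors all lie in the plane $z_1=z_2=z_3$, $z_4=z_5=z_6$.
\end{example}

We use the following published results.
\begin{itemize}
\item[(F1)] \cite{Sch} Given a rational lattice of rank $r$ and an integer $\beta\ge2$, one can find a nonzero lattice vector at most $(3\beta)^{\lceil r/\beta\rceil}$ times as long as the shortest one. The time is $\beta^{O(\beta)}$ times a polynomial in the input size.
\item[(F2)] \cite{Mil,Ren} The real zero set of a rational polynomial of degree at most $\Delta\ge2$ in $p$ variables has $\Delta^{O(p)}$ connected components. Its emptiness can be decided in time $\Delta^{O(p)}$ times a polynomial in the bit-size of the coefficients.
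\end{itemize}

Let $v$ be the valuation of the $2$-adic field $\Q_2$, with $v(2)=1$. Extend it to $\Q_2(U_1,U_2,\dots)$ by giving a polynomial in the indeterminates $U_i$ the least valuation of its coefficients. Extend it further to an algebraic closure $\K$, whose value group is $\Q$.

Given a \emph{centre} $a\in\Z_2$, the \emph{level} of $\xi\in\K$ is $v(\xi-a)$. For $0\ne f=\sum_jf_j(x-a)^j\in\K[x]$ and $\tau\in\R$ put
$$v_\tau(f)=\min_j\,(v(f_j)+j\tau).$$
This is a valuation, and it extends to rational functions. It is concave and piecewise linear in $\tau$. For irrational $\tau$ the minimum is attained by a single \emph{dominant} term. We call its index $\nu_\tau(f)$ the \emph{count} of $f$ at $\tau$. The count is the slope of $v_\tau(f)$, and by the Newton polygon it is the number of roots of $f$ of level greater than $\tau$. Roots are always counted with multiplicity.

\begin{lemma}[Counts of a space]\label{l:counts}
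Let $V\subseteq\Q_2[x]$ have dimension $r$, and let $\tau$ be irrational.
\begin{itemize}
\item[(a)] Polynomials in $\Q_2[x]$ with distinct counts are independent, and the count of a nonzero combination is one of their counts.
\item[(b)] Exactly $r$ counts occur in $V$. We denote their sum by $\nu_\tau(V)$.
\item[(c)] For irrational $\tau'<\tau$, the $j$-th smallest count of $V$ at $\tau'$ is at least the $j$-th smallest at $\tau$.
\item[(d)] Expand a basis of $V$ in powers of $x-a$, and let $p_J$ be the maximal minor on the set $J$ of exponents. The concave function $F(\sigma)=\min_J(v(p_J)+\sigma\sum_{j\in J}j)$ has slope $\nu_\tau(V)$ at $\tau$. For a basis $f_1,\dots,f_r$ with distinct counts, $F(\tau)=\sum_iv_\tau(f_i)$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $v_\tau(f)\in\Z+\tau\nu_\tau(f)$, so distinct counts give distinct valuations. This proves (a).

For (b), choose one element of $V$ for each count. From any nonzero $f\in V$ we can subtract a multiple of a chosen element so as to cancel the dominant term, and this increases $v_\tau(f)$. The valuations lie in a discrete set, so $f$ is a limit of combinations of the chosen elements. Their span is closed, hence equals $V$.

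For (c), sort such bases by count. The span of the first $j$ vectors at $\tau'$ and the span of the last $r-j+1$ vectors at $\tau$ share some $f\ne0$. Now use (a) and $\nu_{\tau'}(f)\ge\nu_\tau(f)$.

For (d), a change of basis adds a constant to $F$, so assume the counts are distinct. Among the terms of all the minors, the product of the dominant terms is then the unique one of least weight at $\tau$.
\end{proof}

An \emph{annulus} is a set $A=\{\xi\in\K: d\le v(\xi-a)\le e\}$ with $a\in\Z_2$ and integers $0\le d\le e$. It is its \emph{outer disc} (level $\ge d$) minus its \emph{hole} (level $>e$). We write $|A|$ for the number of nodes in $A$, and $\pi_A$ for the projection of $\Z^m$ to their coordinates.

Two discs are nested or disjoint. A disc containing $A$ contains $a+2^d$ and $a+2^dU_1$, and hence the whole outer disc. Therefore:
\begin{itemize}
\item[($*$)] If two annuli are disjoint, then either their outer discs are disjoint, or the outer disc of one lies in the hole of the other.
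\end{itemize}
Let $A^+$ be the set of points with level in $(d-\frac12,e+\frac12)$. Since $d$, $e$ and the valuations of differences of centres are integers, ($*$) shows that disjoint annuli $A$ have disjoint sets $A^+$.

\begin{lemma}[Subdivision]\label{l:sub}
For $N\ge1$, the nodes of an annulus $A$ can be covered by at most $6(|A|/N+1)$ disjoint annuli contained in $A$, each with at most $N$ nodes.
\end{lemma}
\begin{proof}
The balls $b+2^j\Z_2$ inside $a+2^d\Z_2$ form a binary tree. Mark those with more than $N$ nodes of $A$, and also the balls $a+2^j\Z_2$ for $d\le j\le e+1$. The marked balls form a finite tree with at most $|A|/N+1$ leaves. For each leaf other than $a+2^{e+1}\Z_2$, cover the nodes of each of its two children by an annulus with that child's radius, centred at a non-node of the child.

The marked balls with exactly one marked child form at most $2(|A|/N+1)$ chains. Give each such ball the weight equal to the number of nodes in its unmarked child, which is at most $N$. Cut each chain greedily into segments of weight at most $N$. Two consecutive segments weigh more than $N$ together, so there are at most $4|A|/N+2$ segments. To a segment from depth $j_1$ to depth $j_2$ assign the annulus of levels $[j_1,j_2]$ centred in the marked child of its last ball. All these annuli lie in $A$, are disjoint, and cover its nodes.
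\end{proof}

\section{Polynomial-time phaseless interpolation}

We shall shrink $\Lambda_0$ until its projection to every annulus has small determinant. If the rank were still large, a generic Wronskian of $k$ lattice elements would have nearly $km$ roots, although its degree is at most $kn$. Counting Wronskian roots to bound a dimension is familiar from the subspace designs of Guruswami and Kopparty \cite{GK}, where the roots come from zeros of high multiplicity. Here they must come from simple zeros that are $2$-adically close, and the next two lemmas produce them.

Let $\Wr V=\det(f_i^{(j-1)})_{i,j\le r}$ for a basis $f_1,\dots,f_r$ of $V$. It is nonzero and is determined up to a scalar. The main estimate in the following proof is due to Dwork and Robba \cite{DR}; we include the argument in the form we need.

\begin{lemma}[Counts and Wronskians]\label{l:wr}
Let $\ell\ge4$. Let $V$ be an $r$-dimensional space of polynomials over $\Q_2$ of degree at most $n$, and put $R=r(r-1)$.
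\begin{itemize}
\item[(a)] For irrational $\tau$ and rational $w>0$,
$$\nu_{\tau+w}(\Wr V)-\ell R/w\ \le\ \nu_\tau(V)-R/2\ \le\ \nu_{\tau-w}(\Wr V)+\ell R/w.$$
\item[(b)] If an $r_0$-dimensional subspace of $V$ vanishes at $M$ points of $a+2^d\Z_2$, then $\Wr V$ has at least $(1-3/\ell)r_0M-10R\log\ell$ roots of level greater than $d-1$.
\end{itemize}
\end{lemma}
\begin{proof}
For a basis $f=(f_1,\dots,f_r)$, let $F$ be as in Lemma~\ref{l:counts}, and let $G(\sigma)=v_\sigma((x-a)^{R/2}\Wr f)$. Then $G$ is concave with slope $\nu_\sigma(\Wr V)+R/2$. We claim that for irrational $\sigma$ and every integer $b\ge0$,
\begin{equation}\label{e:dr}
0\le G(\sigma)-F(\sigma)\le\min\{\ell R,\ bR+2^{-b}\nu_\sigma(V)\}.
\end{equation}
The difference $G-F$ does not depend on the basis, so assume that the $f_i$ have counts $j_1<\dots<j_r$ at $\sigma$. The operator $\theta_j=(x-a)^j\partial^j/j!$ multiplies $(x-a)^i$ by $\binom ij$, so it does not decrease $v_\sigma$ on polynomials. By the Leibniz rule $\theta_j(gh)=\sum_i\theta_ig\,\theta_{j-i}h$ and induction on $j$, the same holds for rational functions. This gives $G(\sigma)\ge\sum_iv_\sigma(f_i)=F(\sigma)$. The matrix $\bigl(\binom{j_{i'}}{j_i}\bigr)$ is unitriangular, so we also have $v_\sigma(\det(\theta_{j_i}f_{i'}))=F(\sigma)$.

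Let $\mathcal O$ be the valuation ring of $v_\sigma$ in $\Q_2(x)$. Let $\kappa_r(j)$ be the largest valuation of a product of at most $r-1$ distinct integers from $[1,j]$. For any tuple $f$ of $r$ rational functions independent over $\Q_2$, there is an $\mathcal O$-lattice $\mathcal M\subset\Q_2(x)^r$ of determinant $(x-a)^{R/2}\Wr f$ containing every $2^{\kappa_r(j)}\theta_jf$. For $r=1$ take $\mathcal Of_1$. For $r>1$ write $f=f_1\cdot(1,g)$, let $\mathcal M'$ be the lattice for the derivative $g'$, and take
$$\mathcal M=f_1\cdot\bigl(\mathcal O\,(1,g)\oplus(0,(x-a)\mathcal M')\bigr).$$
The determinant is correct because $\Wr f=f_1^r\Wr g'$. The containment follows from the Leibniz rule, since for $j\ge1$ we have $\theta_jg=(x-a)\theta_{j-1}(g')/j$ and $v(j)+\kappa_{r-1}(j-1)\le\kappa_r(j)$.

Taking determinants gives $G(\sigma)-F(\sigma)\le\sum_i\kappa_r(j_i)$. For $j\le n$ we have $\kappa_r(j)\le\ell(r-1)$. Also $\kappa_r(j)\le\sum_{t\ge1}\min(r-1,j/2^t)\le b(r-1)+2^{-b}j$. This proves \eqref{e:dr}.

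Concavity and $F\le G$ give
\begin{equation}\label{e:slope}
\nu_\tau(V)\le\frac{F(\tau)-F(\tau-w)}w\le G'(\tau-w)+\frac{(G-F)(\tau-w)}w.
\end{equation}
Similarly $\nu_\tau(V)\ge G'(\tau+w)-(G-F)(\tau+w)/w$. With \eqref{e:dr} this proves (a).

For (b), take an irrational $\tau\in(d-1,d-\frac23)$, and put $Y=G'(\tau)$ and $b=\lceil\log\ell\rceil$. By (a), $\nu_{\tau+1/3}(V)\le Y+3\ell R$. So \eqref{e:slope} and the second bound in \eqref{e:dr} give
$$r_0M\le\nu_{\tau+2/3}(V)\le Y+3bR+3(Y+3\ell R)/\ell.$$
Hence $\nu_\tau(\Wr V)=Y-R/2\ge(1-3/\ell)r_0M-(3b+10)R$, and $3b+10\le10\log\ell$.
\end{proof}

Arbitrary nodes cannot be grouped into balls with similar numbers of nodes, as $x_i=2^i$ shows. We therefore need a version of (b) for annuli. It is essential that its error term involve a power of $\ell$ smaller than $1$.

\begin{lemma}[Roots in an annulus]\label{l:ann}
Let $3/\ell\le\eta\le1/12$, with $1/\eta$ an integer. There is a number $\Gamma=O(\eta^{-2}\sqrt\ell\log\ell)$, depending only on $\eta$ and $\ell$, with the following property. Let $W$ be a $k$-dimensional space of polynomials over $\Q_2$ of degree at most $n$. Suppose that the subspace $W_0$ vanishing at the nodes of an annulus $A$ has codimension $s$. Then $\Wr W$ has at least
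$$(1-3\eta)k|A|-2s|A|-\Gamma k^2$$
roots in $A$.
\end{lemma}
\begin{proof}
Put $w=\lceil\sqrt\ell\,\rceil$, $D=2w/\eta$, $\Theta=20D\log\ell+2\ell/w$ and $\Gamma=4\Theta/\eta$.

\emph{Step 1: cutting the annulus.} The nodes of level $j$ lie in the single ball $a+2^j+2^{j+1}\Z_2$. The roots that Lemma~\ref{l:wr}(b) supplies for this ball also have level $j$. Consider $M$ nodes occupying at most $2D$ levels, and an $r$-dimensional $V\subseteq W$ with an $r_0$-dimensional subspace vanishing at them. Then $\Wr V$ has at least
\begin{equation}\label{e:short}
(1-\eta)r_0M-20Dr(r-1)\log\ell
\end{equation}
roots at those levels.

The open intervals of radius $w$ around the numbers $\sqrt2+2wi$, $i\in\Z$, partition the integers. Choose a residue class of $i$ modulo $1/\eta$ whose intervals contain the levels of at most $\eta|A|$ nodes of $A$. Call the midpoint of such an interval a \emph{cut} if the interval lies in $[d,e]$. Discard the nodes whose level is within $w$ of a cut. If there is no cut, then $[d,e]$ contains at most $2D$ integers, and \eqref{e:short} with $V=W$ proves the lemma.

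Otherwise the cuts $\tau_0>\dots>\tau_t$ are spaced $D$ apart. Let $\tau>\tau'$ be consecutive cuts with $M$ retained nodes between them. These nodes have levels in $(\tau'+w,\tau-w)$. So Lemma~\ref{l:wr}(a) and \eqref{e:short} give, for every $r$-dimensional $V\subseteq W$,
\begin{equation}\label{e:step}
\nu_{\tau'}(V)-\nu_\tau(V)\ge(1-\eta)M\dim(V\cap W_0)-\Theta r(r-1).
\end{equation}
Taking $V=W$ would cost $\Theta k^2$ at every cut. We shall instead apply \eqref{e:step} to smaller spaces.

\emph{Step 2: a potential.} At each cut, let $u_1<\dots<u_{k-s}$ be the counts of $W_0$. Let $\gamma_1<\dots<\gamma_s$ be the remaining counts of $W$, which we call \emph{extra}. Let $g_h$ be the minimum of $\gamma_h$ over this cut and all earlier (larger) ones, and put
$$\Phi=\sum_ju_j+\sum_hg_h,\qquad p_h=\#\{j:u_j<g_h\}.$$
Then $\Phi\le\nu_\tau(W)$ at each cut $\tau$, with equality at $\tau_0$. Fix consecutive cuts $\tau>\tau'$, and let primes denote values at $\tau'$. We have $u_j'\ge u_j$ by Lemma~\ref{l:counts}(c), and $g_h'\le g_h$. Hence $p_h'\le p_h$. In Steps 3 and 4 we prove
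\begin{equation}\label{e:pot}
\Phi'-\Phi\ge\bigl((1-2\eta)k-2s\bigr)M-\frac\Theta\eta\sum_h(p_h-p_h').
\end{equation}

\emph{Step 3: deleting extra counts.} Let $H=\{h:\gamma_h'<g_h\}$. Thus $g_h'=\gamma_h'$ for $h\in H$, and $g_h'=g_h$ otherwise. There is a space $W_0\subseteq W^*\subseteq W$ of dimension $k^*=k-s+|H|$ whose sorted extra counts are termwise at least $(\gamma_h)_{h\in H}$ at $\tau$ and at most $(\gamma_h')_{h\in H}$ at $\tau'$.

The construction is the flag argument from Wielandt's minimax principle \cite{Wie}. To delete one index $j$, choose for each $h>j$ a polynomial with count $\gamma_h$ at $\tau$, and for each $h<j$ a polynomial with count $\gamma_h'$ at $\tau'$. These $s-1$ polynomials and $W_0$ lie in a hyperplane of $W$. At $\tau$ the hyperplane loses one extra count, of index at most $j$. At $\tau'$ it loses one of index at least $j$. This gives the termwise inequalities for the lists with $j$ removed. Repeat for all indices outside $H$.

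Take a basis of $W^*$ with distinct counts at $\tau$ that extends a basis of $W_0$. Label the vectors from $W_0$ by their counts $u_j$. Label the others, in order of count, by $g_h$ for $h\in H$. Each label is \emph{at most} the count. Take a second such basis at $\tau'$, labelled by $u_j'$ and $g_h'$. Here each label is \emph{at least} the count. The second sum of labels minus the first is $\Phi'-\Phi$.

Sort each basis by label, placing extra vectors first in ties. If $h$ is the $\iota$-th element of $H$, its vector has position $p_h+\iota$ in the first basis and $p_h'+\iota$ in the second. Put $I_h=[p_h'+\iota,\,p_h+\iota]$.

\emph{Step 4: runs of positions.} Let $L=\max(1,\lceil\eta M/\Theta\rceil)$. Split the positions $1,\dots,k^*$ into runs of length $L$, the last possibly shorter. Consider a run $[i_1,i_2]$ of length $r$ that meets $z$ of the intervals $I_h$. Let $E$ be spanned by the vectors of the first basis at positions $\ge i_1$. Let $E'$ be spanned by the vectors of the second basis at positions $\le i_2$. Then $\dim E+\dim E'=k^*+r$, so $\dim(E\cap E')\ge r$.

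Each $h\in H$ contributes a vector to at least one of these two spanning sets. It contributes to both exactly when $I_h$ meets the run. Therefore
$$\dim(E\cap E'\cap W_0)\ge(k^*+r-|H|-z)-\dim W_0=r-z.$$
Choose an $r$-dimensional $V\subseteq E\cap E'$ with $\dim(V\cap W_0)\ge r-z$. By Lemma~\ref{l:counts}, the counts of $V$ at $\tau$ are those of $r$ distinct basis vectors of $E$. So $\nu_\tau(V)$ is at least the sum of the first labels over the run. Likewise $\nu_{\tau'}(V)$ is at most the sum of the second labels over the run.

Now add \eqref{e:step} over all runs. We have $\Theta(r-1)\le\eta M$, and $I_h$ meets at most $2+(p_h-p_h')/L$ runs. Thus
$$\Phi'-\Phi\ge(1-2\eta)k^*M-2|H|M-\frac ML\sum_h(p_h-p_h').$$
Since $k\ge k^*$, $k^*-2|H|\ge k-2s$ and $M/L\le\Theta/\eta$, this proves \eqref{e:pot}.

\emph{Step 5: summation.} Let $M_1$ be the number of retained nodes between $\tau_t$ and $\tau_0$. Each $p_h$ decreases by at most $k$ in total. So summing \eqref{e:pot} gives
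$$\nu_{\tau_t}(W)-\nu_{\tau_0}(W)\ge\bigl((1-2\eta)k-2s\bigr)M_1-\Theta k^2/\eta.$$
By Lemma~\ref{l:wr}(a), the number of roots of $\Wr W$ with level in $(\tau_t-w,\tau_0+w)$ is at least the left side minus $\Theta k^2$. On each side of this interval at most $D$ integer levels of $A$ remain. There we apply \eqref{e:short} with $V=W$, at a cost of at most $\Theta k^2$ per side. At least $(1-\eta)|A|$ nodes were retained, so the three counts add up to the stated bound.
\end{proof}

\begin{example}[Why the nodes must lie in $\Z_2$]
Let $W$ be spanned by $1,x^N,\dots,x^{(k-1)N}$. A hyperplane of $W$ vanishes at all $N$-th roots of unity, and these have level $0$ for the centre $0$. Yet $\Wr W$ is a monomial and has no root of level $0$. So Lemma~\ref{l:ann} fails for general nodes in $\K$. Its proof used that the nodes of one level lie in one smaller ball.
\end{example}

\begin{theorem}[Dimension reduction]\label{t:dim}
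For normalised instances with $m$ larger than an absolute constant and $\lambda\le\ell^{1/20}$, one can compute in deterministic polynomial time a lattice $\Lambda\subseteq\Lambda_0$ that contains every sign vector of $\Lambda_0$ and has rank less than $2^{\ell^{3/4}}$.
\end{theorem}
\begin{proof}
\emph{Step 1: the algorithm.} We cut the lattice by short dual vectors, as in Lenstra's method for integer programming \cite{Len}. Start with $\Lambda=\Lambda_0$ and put $\beta=\lceil\ell^{0.9}\rceil$. The node sets of balls form a laminar family. So annuli have only $O(m^2)$ distinct node sets, which can be listed from the numbers $v(x_i-x_j)$.

For each of them with $\pi_A\Lambda\ne0$, apply (F1) to the dual of $\pi_A\Lambda$, taken inside its span. If the resulting vector $u$ has $\|u\|^2<1/|A|$, replace $\Lambda$ by $\{z\in\Lambda:\langle u,\pi_Az\rangle=0\}$ and start again. No sign vector $z$ is lost, because $\langle u,\pi_Az\rangle$ is an integer of absolute value less than $1$.

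Each replacement lowers the rank and multiplies the determinant by at most $\|u\|<1$. So there are at most $m$ replacements, and LLL-reduced bases of the successive integer lattices have polynomial bit-size. Since $\beta^{O(\beta)}=m^{o(1)}$, the time is polynomial.

From now on $\Lambda$ is the final lattice. Let $\pi_A\Lambda$ have rank $r$ and determinant $2^{h_A}$, with $h_A=0$ if $r=0$. For $r\ge1$, Minkowski's theorem gives a nonzero dual vector of length at most $\sqrt r\,2^{-h_A/r}$. Hence $|A|^{-1/2}\le(3\beta)^{\lceil r/\beta\rceil}\sqrt r\,2^{-h_A/r}$, and so
\begin{equation}\label{e:height}
h_A\le|A|\bigl(|A|\ell^{-0.8}+2\ell\bigr).
\end{equation}

\emph{Step 2: a scale at which ranks are almost additive.} Let $\eta=1/\lceil200\lambda\rceil$, and take $\Gamma$ from Lemma~\ref{l:ann}. Put $S=\lceil\Gamma/\eta^2\rceil$ and $N_j=\ell^3\eta^{-j}$ for $0\le j\le S$. Then $\log N_S=O(\ell^{0.7}\log^2\ell)$, so $N_S\le2^{\ell^{3/4}}\le m$.

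Start with an annulus containing all nodes, and apply Lemma~\ref{l:sub} successively with $N_S,\dots,N_0$. This gives families $\mathcal P_S,\dots,\mathcal P_0$ of disjoint annuli, each covering the nodes and refining the previous family. Members of $\mathcal P_j$ have at most $N_j$ nodes. We have $\#\mathcal P_j\le6(m/N_j+\#\mathcal P_{j+1})$, so downward induction gives $\#\mathcal P_j\le12m/N_j$.

The sums $R_j=\sum_{A\in\mathcal P_j}\rk\pi_A\Lambda$ lie in $[0,m]$. Hence $R_j-R_{j+1}\le m/S$ for some $j<S$. Fix this $j$, and put
$$N=N_j,\qquad k=\lfloor\eta N/\Gamma\rfloor\ge\ell^2.$$
Below, $A$ ranges over $\mathcal P_{j+1}$. Its \emph{parts} are the $b_A$ annuli $B\in\mathcal P_j$ that it contains. Put $t_A=\sum_B\rk\pi_B\Lambda-\rk\pi_A\Lambda\ge0$. Since $N\le2\Gamma k/\eta$, our choices give
\begin{equation}\label{e:sums}
N\sum_At_A\le2\eta km,\qquad N\,\#\mathcal P_{j+1}\le12\eta m,\qquad\Gamma k\sum_Ab_A\le12\eta m.
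\end{equation}
Moreover $|A|\le2\Gamma k/\eta^2$ and $\Gamma/\eta^3=O(\ell^{3/4}\log\ell)$. So \eqref{e:height} gives $h_A\le\eta k|A|$.

We show that $\rk\Lambda<k$, which suffices because $k\le N_S$. Suppose not. Fix a basis $(z_i)$ of $\Lambda$ and form
$$\Psi=\sum_IU_I\Wr(q_{z_i}:i\in I)\in\K[x],$$
where $I$ runs over the $k$-element sets of indices and the $U_I$ are distinct indeterminates. Then $\Psi\ne0$ and $\deg\Psi\le kn$. For every centre and every $\tau$, the number $v_\tau(\Psi)$ is the minimum of $v_\tau$ over these Wronskians. By the Cauchy--Binet formula, this minimum is the same for every $\Z_2$-basis of $\Lambda\otimes\Z_2$. We may therefore use a different basis for each $A$.

\emph{Step 3: a basis adapted to $A$.} Let $L$ be the saturation of $\pi_A\Lambda\otimes\Z_2$ in $\Z_2^{|A|}$. The index of $\pi_A\Lambda\otimes\Z_2$ in $L$ is at most $2^{h_A}$, because every integer lattice has determinant at least $1$. Let $Y$ be the direct sum of the analogous saturations for the parts of $A$. It has a basis in which each vector is supported on one part.

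The module $L$ is saturated in $Y$ and has corank $t_A$. So the coordinate matrix of a basis of $L$ has a maximal minor that is a unit. After row reduction, each basis vector of $L$ is one basis vector of $Y$ plus a combination of $t_A$ fixed ones.

Choose a linear section of the map $\Lambda\otimes\Z_2\to\pi_A\Lambda\otimes\Z_2$, and extend it over $\Q_2$. Lift the basis of $L$ by this section, and add a basis of the kernel. We obtain a basis $(z_i')$ of a $\Z_2$-lattice that contains $\Lambda\otimes\Z_2$ with index at most $2^{h_A}$.

For a $k$-element set $I$, let $W_I$ be the span of the $q_{z_i'}$ with $i\in I$, and let $\Psi_I$ be their Wronskian. Elementary divisors and Cauchy--Binet give
\begin{equation}\label{e:index}
0\le v_\tau(\Psi)-\min_Iv_\tau(\Psi_I)\le h_A.
\end{equation}
The vectors $\pi_Az_i'$ with $i\in I$ involve at most $k+t_A$ basis vectors of $Y$. So if $s_B$ is the codimension in $W_I$ of the subspace vanishing at the nodes of $B$, then $\sum_Bs_B\le k+t_A$.

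\emph{Step 4: the roots of $\Psi$ near $A$.} Take levels with respect to the centre of $A$, and let $\alpha<\omega$ be irrational. At most one part meets both a given disc and its complement. Indeed, the outer disc of such a part contains the given disc, so two such parts would contradict ($*$). Hence all but at most $2N$ of the nodes of $A$ with level in $(\alpha,\omega)$ belong to parts that lie entirely in this range of levels.

Apply Lemma~\ref{l:ann} to $W_I$ on each of those parts. The number of roots of $\Psi_I$ with level in $(\alpha,\omega)$ is then at least $k$ times the number of nodes of $A$ in that range, minus
$$E_A=3\eta k|A|+2N(k+t_A)+\Gamma k^2b_A+2kN.$$
Put $Z_A=\prod_{x_i\in A}(x-x_i)$ and $g_I(\tau)=v_\tau(\Psi_I)-kv_\tau(Z_A)$. We have shown that $g_I'(\alpha)\ge g_I'(\omega)-E_A$ for all irrational $\alpha<\omega$.

The function $g=\min_Ig_I$ has the same property with $2E_A$. It is piecewise linear with rational breakpoints, and if $I$ attains the minimum at $\alpha$, then
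$$g'(\alpha)=g_I'(\alpha)\ge\frac{g_I(\omega)-g_I(\alpha)}{\omega-\alpha}-E_A\ge\frac{g(\omega)-g(\alpha)}{\omega-\alpha}-E_A.$$
Symmetrically, $g'(\omega)$ is at most the last quotient plus $E_A$.

Average $g'(\alpha)-g'(\omega)\ge-2E_A$ over $\alpha\in(d-\frac12,d)$ and $\omega\in(e,e+\frac12)$. By \eqref{e:index}, replacing $g$ by $v_\tau(\Psi)-kv_\tau(Z_A)$ changes each of the two mean slopes by at most $2h_A$. For this latter function, the difference of slopes is the number of roots of $\Psi$ with level in $(\alpha,\omega)$, minus $k|A|$. So $\Psi$ has at least $k|A|-2E_A-4h_A$ roots in $A^+$.

The sets $A^+$ are disjoint. By \eqref{e:sums} we have $\sum_AE_A\le67\eta km$, and also $\sum_Ah_A\le\eta km$. Therefore
$$kn\ge\deg\Psi\ge(1-138\eta)km>(1-1/\lambda)km=kn,$$
a contradiction.
\end{proof}

The rank is still too large for exhaustive search, so we finish with a differential equation. The next lemma is the hidden-derivative interpolation of \cite{BCPZZ}, in the list-recovery setting of \cite{Jer}. The idea is theirs. We give a proof over $\Q$ that displays the dependence on $\lambda$. For $Q\in\Q[x,Y_0,Y_1,\dots]$, write $Q[q]=Q(x,q,q',\dots)$.

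\begin{lemma}[A differential equation for the solutions]\label{l:ode}
There are an integer $\Omega\le2^{O(\lambda)}$ and a nonzero $Q\in\Q[x,Y_0,\dots,Y_{\Omega-1}]$ such that $Q[q]=0$ for every solution $q$. Its degree is less than $m\Omega$ in $x$ and less than $2\Omega$ in the $Y_j$. It can be found in time $2^{O(\Omega)}$ times a polynomial in the input size.
\end{lemma}
\begin{proof}
Put $\delta=1/(2\lambda)$ and $\rho=1-\delta$, so that $\rho\ge\frac12$ and $n\le\rho m$. For a finitely supported sequence $\mathbf e=(e_0,e_1,\dots)$ of nonnegative integers, let $|\mathbf e|_\rho=\sum_j(j+\rho)e_j$. Put $a_\rho(\Omega)=\sum_{\mathbf e}\max(0,\Omega-|\mathbf e|_\rho)$, and define $a_1$ in the same way with $1$ in place of $\rho$. We look for
$$Q=\sum_{|\mathbf e|_\rho<\Omega}P_{\mathbf e}(x)\prod_j\bigl(Z(x)^jY_j\bigr)^{e_j},\qquad\deg P_{\mathbf e}<m(\Omega-|\mathbf e|_\rho).$$
There are at least $ma_\rho(\Omega)$ unknown coefficients, and $\deg Q[q]<m\Omega$ for all $q\in\Q_n[x]$.

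For each node and each sign, substitute $x=x_i+T$ and $q=\pm y_i+\sum_{j\ge0}c_jT^{j+1}$, with indeterminates $c_j$. Since $T$ divides $Z$, only monomials $T^t\prod_jc_j^{e_j}$ with $t\ge|\mathbf e|_1$ occur in $Q[q]$. So divisibility by $T^\Omega$ amounts to at most $a_1(\Omega)$ linear conditions. If $a_\rho(\Omega)>2a_1(\Omega)$, some nonzero $Q$ meets all the conditions. For a solution $q$, the polynomial $Q[q]$ then has $m\Omega$ roots and must vanish.

It remains to find such an $\Omega$. Let $\epsilon=8^{-6/\delta}$ and $z=\exp(-\epsilon)$, and put
$$\Sigma_\rho=\sum_{\Omega\ge0}a_\rho(\Omega)z^\Omega,\qquad\Pi_\rho(z)=\sum_{\mathbf e}z^{|\mathbf e|_\rho}=\prod_{j\ge0}(1-z^{j+\rho})^{-1}.$$
Summing over $\Omega$ first gives $\Sigma_1=z\Pi_1(z)/(1-z)^2\ge1$ and $\Sigma_\rho\ge z^2\Pi_\rho(z)/(1-z)^2$. Every factor of $\Pi_\rho/\Pi_1$ is at least $1$, and for $j+1\le1/\epsilon$,
$$\frac{1-z^{j+1}}{1-z^{j+\rho}}\ge1+\frac\delta{3(j+1)}\ge\exp\frac\delta{6(j+1)}.$$
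Thus $\Pi_\rho/\Pi_1\ge\epsilon^{-\delta/6}=8$, and $\Sigma_\rho\ge4\Sigma_1$.

On the other hand, $a_\rho(\Omega)\le\Omega z^{-\Omega/2}\Pi_\rho(\sqrt z)$ and $\Pi_\rho(\sqrt z)\le\prod_{i\ge1}(1-z^{i/4})^{-1}=\exp(O(1/\epsilon))$. So for some $\Omega_0=O(\epsilon^{-2})=2^{O(\lambda)}$, the terms with $\Omega>\Omega_0$ contribute at most $1$ to $\Sigma_\rho$. If $a_\rho(\Omega)\le2a_1(\Omega)$ for all $\Omega\le\Omega_0$, then $4\Sigma_1\le2\Sigma_1+1$, which is false.

Finally, at most $2^\Omega\Pi_{1/2}(1/2)=O(2^\Omega)$ sequences have $|\mathbf e|_\rho<\Omega$. So we can find the least suitable $\Omega$ and solve the linear system in the stated time.
\end{proof}

We solve the equation by power-series lifting, following Kopparty \cite{Kop}, and count its solutions geometrically, as in \cite{Jer}. The saving is that inside an $r$-dimensional space only $r$ Taylor coefficients are needed, instead of $n+1$.

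\begin{lemma}[Solving inside a subspace]\label{l:solve}
Let $Q$ and $\Omega$ be as in Lemma~\ref{l:ode}, and let $V\subseteq\Q_n[x]$ be a given subspace of dimension $r\ge1$. Then $V$ contains at most $(2r\Omega)^{O(\Omega)}$ solutions. They can be listed in time $(2r\Omega)^{O(\Omega)}$ times a polynomial in the input size.
\end{lemma}
\begin{proof}
Differentiate $Q$ repeatedly, each time with respect to the highest $Y_j$ present. After fewer than $2\Omega$ steps we reach a nonzero polynomial in $x$ alone. So for each solution $q$, this chain has consecutive members $P$ and $P_1=\partial P/\partial Y_d$ with $P[q]=0\ne P_1[q]$. Some integer $x_0\in[0,3m\Omega+rn]$ is not a root of $P_1[q]\cdot\Wr V$. We try every pair $(P,x_0)$.

Let $\partial_0=\partial_x+\sum_{j<d}Y_{j+1}\partial_{Y_j}$, $N_1=-\partial_0P$ and $\mathcal D=P_1\partial_0+N_1\partial_{Y_d}$. Differentiating $P[q]=0$ gives
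$$q^{(d+u)}=\frac{N_u[q]}{P_1[q]^{2u-1}},\qquad\text{where } N_{u+1}=P_1\,\mathcal DN_u-(2u-1)N_u\,\mathcal DP_1.$$
For $u\le r$, the polynomial $N_u$ has degree $O(r\Omega)$ in $Y_0,\dots,Y_d$ and $O(rm\Omega)$ in $x$. Its coefficients have bit-size polynomial in $r$ and the size of $Q$.

Introduce real unknowns $c_0,\dots,c_d,b$, standing for $q(x_0),\dots,q^{(d)}(x_0)$ and $1/P_1[q](x_0)$. Since $\Wr V(x_0)\ne0$, an element of $V$ is a linear function of its derivatives of order less than $r$ at $x_0$. The formulas above therefore define a candidate $q_{c,b}\in V\otimes\R$ whose coefficients are polynomials of degree $O(r\Omega)$ in the unknowns. Consider the system
$$bP_1(x_0,c)=1,\qquad q_{c,b}^{(j)}(x_0)=c_j\quad(j\le d),\qquad q_{c,b}(x_i)^2=y_i^2\quad(i\le m).$$
Every solution in $V$ that belongs to the pair $(P,x_0)$ gives a real point of this system. Conversely, $(c,b)\mapsto q_{c,b}$ maps its real points injectively to solutions, since a polynomial of degree at most $n$ with $m>n$ rational values at the nodes is rational. So the system has finitely many real points.

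By (F2), applied to the sum of the squares of the equations, there are at most $(2r\Omega)^{O(\Omega)}$ such points. To list them, fix the signs of $q_{c,b}(x_1),q_{c,b}(x_2),\dots$ in turn, and use (F2) to discard every prefix for which the system becomes empty. For the bound on the number of solutions, note that they are finite in number, so a single integer $x_0$ (possibly outside the range above) serves all of them.
\end{proof}

\begin{theorem}[Polynomial-time reconstruction]\label{t:main}
There are an absolute constant $C$ and a deterministic polynomial-time algorithm for the following problem. Given $n\ge4$ and
$$m\ge n+\frac{Cn}{\log\log n}$$
pairs $\langle x_i,y_i\rangle\in\Q^2$, with distinct $x_i$ and $y_i\ge0$, find all $q\in\Q_n[x]$ such that $|q(x_i)|=y_i$ for every $i$. The number of these polynomials is at most $2^{O((\log m)^{7/8})}$.
\end{theorem}
\begin{proof}
For bounded $m$, try all signs. Otherwise note that $\lambda\le1+(\log\log m)/C$. Normalisation does not increase $\lambda$ and leaves at least $m-n\ge\sqrt m$ nodes. So Theorem~\ref{t:dim} applies to the normalised instance. It yields a space of dimension $r<2^{\ell^{3/4}}$ that contains all solutions; if $r=0$ there are none.

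For large enough $C$, Lemma~\ref{l:ode} gives $\Omega=O(\ell^{1/8})$. Then $(2r\Omega)^{O(\Omega)}=2^{O(\ell^{7/8})}=m^{o(1)}$. Hence Lemmas~\ref{l:ode} and~\ref{l:solve} list the solutions in polynomial time and bound their number.
\end{proof}

\begin{remark}
Theorem~\ref{t:dim} also applies to fewer points. For $m\ge n+n/(\log n)^{1/21}$, try all signs on $\rk\Lambda$ coordinates that determine an element of $\Lambda$. This finds all solutions in time $2^{m^{o(1)}}$ times a polynomial in the input size.
\end{remark}

\section{The case of $n+o(n/\log n)$ points}

As in \cite{PS26}, we want hardness however the nodes are chosen, and we reduce from the Partition Problem: given integers $t_1,\dots,t_p$, decide whether $\sum_b\pm t_b=0$ for some signs. This problem is NP-complete. Under ETH it cannot be solved in time $2^{o(p)}$ times a polynomial, by the sparsification lemma \cite{IPZ} and the textbook reduction from 3-SAT. Related hardness results for decoding over finite fields, with nodes chosen by the reduction, appear in \cite{GGG,WZ}.

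\begin{theorem}[Hardness for every choice of nodes]\label{t:hard}
Suppose that for each $n$ a list of $m(n)\ge n+2$ distinct rational nodes is computable in time polynomial in $n$. Consider the problem of deciding, given $n$ and the values $y_i$, whether a solution exists.
\begin{itemize}
\item[(a)] If $m(n)-n=O(n^{1-\varepsilon})$ for some $\varepsilon>0$, the problem is NP-complete.
\item[(b)] If $m(n)-n=o(n/\log n)$, it has no polynomial-time algorithm unless ETH fails.
\end{itemize}
\end{theorem}
\begin{proof}
The signs are a certificate, so the problem is in NP. Given $t_1,\dots,t_p$, take the least $n$ with $\lambda\ge p$. Then $n=p^{O(1)}$ in case (a), and $n=2^{o(p)}$ in case (b). So it suffices to build an equivalent instance in time polynomial in $n$ and the size of the $t_b$.

Rescale the nodes to integers. For $a\in\Q^m$, let $\mu(a)=(\sum_ia_ix_i^j)_{0\le j\le m-n-2}$. By Lagrange interpolation, the numbers $a_iZ'(x_i)$ are the values of an element of $\Q_n[x]$ if and only if $\mu(a)=0$. So the instance $y_i=|a_iZ'(x_i)|$ is solvable if and only if $\mu(sa)=0$ for some $s\in\{\pm1\}^m$, where the product is coordinatewise.

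Choose $p$ disjoint blocks of $m-n$ nodes each. On vectors supported in block $b$, the map $\mu$ is surjective. Its kernel there is spanned by an integer vector $u_b$ with no zero entry in the block, because all maximal minors are Vandermonde determinants. Choose $w_b$ supported in block $b$ with $\mu(w_b)=(t_b,0,\dots,0)$. By summing absolute values, compute an integer $R$ that bounds $\|\mu(su_b)\|_\infty$ and $\|\mu(sw_b)\|_\infty$ for all $s$ and $b$. Put
$$H=2pR+1,\qquad a=\sum_{b=1}^p\bigl(H^bu_b+w_b\bigr).$$

The integer vector $\mu(su_b)$ vanishes exactly when $s$ is constant on block $b$. Suppose that $b$ is the last block on which $s$ is not constant. Then $H^b\mu(su_b)$ has norm at least $H^b$, while the other terms of $\mu(sa)$ have total norm at most $2pRH^{b-1}$. Hence $\mu(sa)\ne0$.

If instead $s$ takes a constant value $s_b$ on each block $b$, then $\mu(sa)=(\sum_bs_bt_b,0,\dots,0)$. So the instance is solvable exactly when the Partition instance is.
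\end{proof}

\begin{remark}\label{r:gap}
Theorem~6 of \cite{PS26} asserts NP-completeness for $n+2$ phaseless and $cn$ exact evaluations, and derives this from Theorem~5 of that paper. The reduction in Theorem~5 prescribes $\lfloor cn\rfloor$ exact and $n-\lfloor cn\rfloor+2$ phaseless values, which is $n+2$ values in all. It does not supply the further $\lfloor cn\rfloor$ values that Theorem~6 requires. That reduction therefore does not conflict with Theorem~\ref{t:main}.
\end{remark}

\section*{Appendix}

The algorithm of Theorem~\ref{t:main} has four stages. It uses rational arithmetic; the fields $\Q_2$ and $\K$ occur only in the analysis. The constants are large and we have not optimised them.
\begin{enumerate}
\item Normalise the instance, compute $\Lambda=\Lambda_0$, and list the node sets of all annuli.
\item While block reduction finds a nonzero $u$ in the dual of some $\pi_A\Lambda$ with $\|u\|^2<1/|A|$, add the equation $\langle u,\pi_Az\rangle=0$ to $\Lambda$.
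\item Compute the differential equation $Q$ of Lemma~\ref{l:ode}.
\item List the solutions in the span of $\{q_z:z\in\Lambda\}$ by Lemma~\ref{l:solve}, and undo the normalisation.
\end{enumerate}

\end{document}
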